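# Robust Transport Plans: The Optimal Breakdown Point, with Applications in Generative Modeling and Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust formulations of optimal transport (OT) protect the transport cost from outliers. Many applications, however, use the coupling, and a vanishing fraction of outliers can rearrange an optimal coupling completely. In this paper, we determine how robust a nearly optimal coupling can be when nothing is assumed about the input distributions.

Consider costs in $[0,1]$ on finite spaces, where each source point has at most $K$ targets of cost below one, and methods that always return a coupling within an additive $\delta$ of optimal. For $K$ larger and $\delta$ smaller than absolute constants, we prove that the best breakdown point, in the worst case over such costs, is $\Theta(\delta/\sqrt{\log K})$. More generally, for every fraction of outliers we find the smallest achievable change of the coupling in total variation, up to absolute constants.

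The optimum is attained by rounding the solution of one convex program, which combines a $\chi^2$ marginal relaxation with entropy. Unregularized one-sided $\chi^2$-robust OT with a small radius has worst-case breakdown point zero, and Sinkhorn's is $O(\delta/\log K)$. In a $d$-dimensional Euclidean ball, for fixed small $\delta$, the best breakdown point is $d^{-1/2}$ up to a factor $O(\sqrt{\log d})$. For label transfer in domain adaptation, the number of classes replaces the dimension.

## 1 Introduction

Optimal transport provides both a distance between two distributions and a correspondence between their points. In several applications the correspondence is the main output. Domain adaptation methods carry labels along a coupling [8], and generative models are trained on pairs drawn from one [25].

Outliers damage both outputs. Balaji, Chellappa and Feizi [3] open their study of robust OT with an example in which 5% outliers spoil the coupling. They relax the marginal constraints in $\chi^2$-divergence, observe that the coupling is restored, and prove an upper bound on the relaxed cost. Later work developed a minimax theory for estimating distances and distributions from corrupted data [23, 24]. These guarantees do not cover the coupling.

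We study the question behind that example. Suppose that a method returns a nearly optimal coupling for every input. How much of its output must change when a fraction $\gamma$ of the input is corrupted?

Let $\delta$ be the allowed excess cost, let $K$ bound the number of targets within range of each source point, and put $\Lambda=\sqrt{\log K}/\delta$. For large $K$ and small $\delta$, we show that the answer in the worst case over costs in $[0,1]$ is, up to absolute constants,

$$
\Phi_\Lambda(\gamma)=\min\Big\{1,\ \ \gamma\Lambda\sqrt{\log\big(e+\tfrac1{\gamma\Lambda}\big)},\ \ \gamma\Lambda^2\Big\}. \tag{1}
$$

One method attains this bound for all $\gamma$ without knowing $\gamma$, and one cost function is hard for all $\gamma$. The result has three consequences.

- **Marginal relaxation improves the breakdown point.** Together with entropy, the relaxation of [3] tolerates a fraction of order $\delta/\sqrt{\log K}$, which is optimal. Entropy alone tolerates only $O(\delta/\log K)$.
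- **Robust couplings cannot be dimension-free.** In a Euclidean ball and at fixed small accuracy, a fraction of order $d^{-1/2}$ can be tolerated. Every method fails at a fraction $O(\sqrt{\log d/d})$, even if couplings are compared only in Wasserstein distance.
- **Robust label transfer can be dimension-free.** If only the transported labels matter, (1) holds with $K$ equal to the number of classes.

## 2 Background on Optimal Transport

Let $\mathcal X,\mathcal Y$ be finite sets and let $c:\mathcal X\times\mathcal Y\to[0,1]$. For distributions $\mu,\nu$ with set of couplings $\Pi(\mu,\nu)$, the transport cost is

$$
\mathcal W(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle .
$$

Write $N(x)=\{y:c(x,y)<1\}$. The *degree* of $c$ is $\max_x|N(x)|$, which is at most $|\mathcal Y|$. We write $\|\cdot\|=\frac12\|\cdot\|_1$ for total variation. The symbols $C$ and $c_0$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

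**Relaxations.** The one-sided robust problem of [3] minimizes $\mathcal W(\mu,\tilde\nu)$ over distributions $\tilde\nu\ll\nu$ with $\frac12\sum_y(\tilde\nu_y-\nu_y)^2/\nu_y\le\rho$. Unbalanced OT uses a penalty in place of the constraint [21] and is often combined with entropy [7]. A total variation penalty amounts to truncating the cost [22]. The Sinkhorn plan at temperature $\eta$ minimizes $\langle c,\pi\rangle-\eta H(\pi)$ over $\Pi(\mu,\nu)$, where $H$ is Shannon entropy [9].

Stability of exact plans is known under regularity assumptions on a marginal [10, 15]. For Sinkhorn plans, the Lipschitz bounds of [11] are exponential in $1/\eta$. The closest result to ours is that of Eckstein and Nutz [13, Theorem 3.11 and Remark 3.14], which bounds the change of the Sinkhorn plan by $O(\gamma+\sqrt{\gamma/\eta})$. With $K$ targets, this guarantees a breakdown point of order $\delta/\log K$.

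Barycentric projections of entropic plans obey stronger bounds [12], but they retain only a conditional mean. The breakdown point in [16] is a different notion, concerning when the image of a given point can be sent to infinity.

A related literature studies the effect of deleting one edge on approximate matchings [26]. Yoshida and Zhang [28] obtain sensitivity $K^{O(1/\delta)}$ in graphs of degree $K$. They also obtain $\tilde O(\sqrt{n/\delta})$ for entropy-regularized fractional matchings on $n$ vertices.

## 3 Robust Transport Plans

We first define the outlier model and show where the existing relaxations fall short. We then give our dual problem and its guarantees. All proofs are in the Appendix.

**Outlier model.** A *rule* $F$ assigns a coupling to every pair $(\mu,\nu)$. It is *$\delta$-accurate* if $\langle c,F(\mu,\nu)\rangle\le\mathcal W(\mu,\nu)+\delta$ for all inputs. An adversary may replace $(\mu,\nu)$ by any $(\mu',\nu')$ with

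$$
\|\mu-\mu'\|+\|\nu-\nu'\|\le\gamma. \tag{2}
$$

To cover label transfer as well, fix a labeling $\ell$ of $\mathcal Y$, and let $\pi^\ell$ be the law of $(x,\ell(y))$ under $\pi$. The *modulus* of $F$ is

$$
\omega_F(\gamma)=\sup\big\{\|F(\mu,\nu)^\ell-F(\mu',\nu')^\ell\| : \text{(2) holds}\big\}.
$$

Its *breakdown point* is $\inf\{\gamma:\omega_F(\gamma)\ge1/2\}$. The degree of $(c,\ell)$ is $\max_x|\ell(N(x))|$. When no labeling is mentioned, $\ell$ is the identity and the modulus concerns the whole coupling.

### 3.1 Existing Relaxations

**Proposition 1.**

(a) *Let $0\le\rho\le1/4$ and $n\ge1$. There are a cost of degree 2 and two inputs at distance $1/(2n)$ whose unique optimal plans for the one-sided robust problem are at distance $1/2$.*

(b) *Let $K\ge2$ and $0<\delta\le1/200$. Suppose that the Sinkhorn plan at temperature $\eta$ is $\delta$-accurate for every cost of degree at most $K$. Then, for some cost of degree 2, its breakdown point is at most $72\delta/\log K$.*

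Both failures occur on a long chain, where moving one endpoint forces most other points to change partners.

### 3.2 Our Dual

Suppose that $(c,\ell)$ has degree at most $K$. Put

$$
a=1-c,\qquad \tau=\frac\delta2,\qquad \eta=\frac{\delta}{2\log(K+1)}.
$$

Given prices $p\in\mathbb R^{\mathcal Y}$, define for $l\in\ell(N(x))$

$$
V_{xl}(p)=\max\{a(x,y)-p_y:\ y\in N(x),\ \ell(y)=l\}.
$$

Each $x$ also has the option $\bot$ of remaining unassigned, with $V_{x\bot}=0$. Our dual is the convex program

$$
\min_{p\in[0,2]^{\mathcal Y}}\ \sum_x\mu_x\,\eta\log\sum_{l}e^{V_{xl}(p)/\eta}+\sum_y\nu_y\Big(p_y+\frac\tau2p_y^2\Big), \tag{3}
$$

where the sum over $l$ includes $\bot$. As in [3], there is a single dual function. The quadratic term is dual to a $\chi^2$ penalty, and $1+\tau p_y$ acts as the weight of sample $y$.

**Algorithm 1 (robust coupling).**

1. Take any minimizer $p$ of (3). Let $q_x$ be the distribution with $q_x(l)\propto e^{V_{xl}(p)/\eta}$. Set $A(x,l)=\mu_xq_x(l)$ for $l\in\ell(N(x))$, and $A(x,l)=0$ for the other labels.
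2. Let $\bar\nu$ be the law of $\ell(y)$ under $\nu$. Scale down each column $l$ of $A$ whose sum exceeds $\bar\nu_l$ until it equals $\bar\nu_l$. Call the result $B$.
3. Let $\alpha,\beta\ge0$ be the row and column deficits of $B$ relative to $\mu,\bar\nu$. Set $R=B+\alpha\beta^{\top}/\|\alpha\|_1$, or $R=B$ if $\alpha=0$.
4. Return a cheapest $\pi\in\Pi(\mu,\nu)$ with $\pi^\ell=R$.

Steps 2 and 3 are the rounding of [1]. When $\ell$ is the identity, the output is $R$.

### 3.3 How many outliers can a coupling handle?

**Theorem 1.** *Let $K\ge2$, $0<\delta\le1$ and $\Lambda=\sqrt{\log K}/\delta$. For every $(c,\ell)$ of degree at most $K$, Algorithm 1 is a $\delta$-accurate rule with*

$$
\omega_F(\gamma)\le C\,\Phi_\Lambda(\gamma)\qquad\text{for all }0<\gamma\le1.
$$

The square root in $\Lambda$ arises as follows. The $\chi^2$ term keeps the average change in prices below $O(\gamma/\tau)$, so prices move by more than $t$ only on mass $O(\gamma/(\tau t))$. On the remaining mass, entropy limits the squared change of the plan to $O(\gamma t/\eta)$. The two bounds balance at $\gamma/\sqrt{\eta\tau}\asymp\gamma\Lambda$.

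The next theorem shows that no rule does better, whatever its running time.

**Theorem 2.** *There are absolute constants $K_0$ and $\delta_0>0$ with the following property. Let $K\ge K_0$, $0<\delta\le\delta_0$ and $\Lambda=\sqrt{\log K}/\delta$. Each statement below holds for some cost of degree at most $K$ and some labeling with at most $K$ labels.*

(a) *Every $\delta$-accurate rule has $\omega_F(C/\Lambda)\ge0.9$.*

(b) *Every $\delta$-accurate rule has $\omega_F(\gamma)\ge c_0\Phi_\Lambda(\gamma)$ for all $0<\gamma\le1$.*

Passing from $\pi$ to $\pi^\ell$ cannot increase total variation, so these lower bounds also hold for the whole coupling. Combining the two theorems gives our main result.

**Corollary 1.** *For $K\ge K_0$, $0<\delta\le\delta_0$ and $0<\gamma\le1$,*

$$
\sup_{c\text{ of degree}\le K}\ \ \inf_{F\ \delta\text{-accurate}}\ \omega_F(\gamma)\ \asymp\ \Phi_\Lambda(\gamma).
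$$

*The largest breakdown point achievable for all such costs is $\Theta(\delta/\sqrt{\log K})$.*

**Scope of the lower bounds.** They apply to randomized rules, by averaging the output, and they corrupt only $\nu$.

They also hold, with half the change, when outliers can only be added, as in [3]. Indeed, if $\|\nu-\nu'\|\le\gamma$, the normalized maximum of $\nu$ and $\nu'$ can be obtained from either one by mixing in at most a $\gamma$ fraction of outliers.

The hard costs take values in $\{0,1\}$. The cost $(1+c)/2$ has the same degree and extends to a metric on $\mathcal X\sqcup\mathcal Y$, so the bounds hold for metric costs too.

## 4 Applications

### 4.1 Generative modeling

Generative models are usually trained with Euclidean costs on a bounded set. Let $W_1$ denote Wasserstein distance. For couplings, we use the ground metric $|x-x'|+|y-y'|$.

**Theorem 3.** *Let $\mathcal X=\mathcal Y$ be a ball of diameter one in $\mathbb R^d$. Let the cost be $|x-y|$ or $|x-y|^2$, and consider rules defined on all Borel distributions.*

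(a) *For $0<\delta\le1$, there is a $\delta$-accurate rule with $\omega_F\le C\Phi_\Lambda$, where $\Lambda=\sqrt{d\log(2/\delta)}/\delta$.*

(b) *There are absolute constants $d_0$ and $\delta_1>0$ such that, for $d\ge d_0$ and every $\delta_1$-accurate rule, some finitely supported $\mu,\nu,\nu'$ satisfy*

$$
\|\nu-\nu'\|\le C\Big(\frac{\log d}{d}\Big)^{1/2},\qquad W_1(\nu,\nu')\le C\Big(\frac{\log d}{d}\Big)^{3/4},
$$

*while $F(\mu,\nu)$ and $F(\mu,\nu')$ differ by at least $0.9$ in total variation and at least $0.4$ in $W_1$.*

Thus, for fixed $\delta\le\delta_1$, the best breakdown point is $d^{-1/2}$ up to a factor $O(\sqrt{\log d})$. The exponent $3/4$ shows that part (a) becomes false if the inputs are perturbed in $W_1$ instead of total variation.

For couplings between two batches of $n$ samples, the dimension can be replaced by $\log n$. Let $\mathcal Z$ be any finite data space, take $\mathcal Y=\mathcal Z\times[n]$, and label each sample by its index. Theorem 1 then applies with $K=n$ when a $\gamma$ fraction of the samples is replaced. Prices outside the support of $\nu$ can be fixed at 2, so (3) has $n$ free variables.

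### 4.2 Domain adaptation

Let $\mu$ be an unlabeled distribution on a finite feature space $\mathcal Z$. Let $\nu$ be a labeled distribution on $\mathcal Z\times[K]$, and let $\ell$ be the class. A coupling defines the randomized classifier $\pi^\ell(\cdot\mid x)$.

Suppose that a $\gamma$ fraction of the labeled data is corrupted in its features, its labels, or both. For every cost in $[0,1]$, Theorem 1 gives

$$
\mathbb E_{x\sim\mu}\big\|\pi^\ell(\cdot\mid x)-\pi'^\ell(\cdot\mid x)\big\|\le C\,\Phi_\Lambda(\gamma),\qquad \Lambda=\frac{\sqrt{\log K}}{\delta}.
$$

The classification error on $\mu$ therefore changes by at most this amount, whatever the size or dimension of $\mathcal Z$. For $K\ge K_0$ and $\delta\le\delta_0$, Theorem 2 shows that the displayed bound is optimal in the worst case.

## 5 Conclusion

We determined the worst-case trade-off between the accuracy of a coupling and its sensitivity to outliers. It is attained by combining a $\chi^2$ marginal relaxation with entropy.

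Our bounds are worst case, and particular costs or distributions may allow more stability. We have not removed the factor $\sqrt{\log d}$ in Theorem 3 or matched its exponent $3/4$ by an upper bound. Corollary 1 is sharp in terms of the degree, and we do not claim that it is sharp in terms of the total number of points.

## A Proofs

### A.1 Existing relaxations (Proposition 1)

On $\{0,\dots,n\}$, let $c(x,y)=0$ if $y\in\{x,x+1\}$ and $c(x,y)=1$ otherwise. Let $\mu=\nu$ be uniform on $\{0,\dots,n-1\}$, and let $\nu'$ be uniform on $\{1,\dots,n\}$. Then $\|\nu-\nu'\|=1/n$.

The mean of $y-x$ is 0 under every coupling of $(\mu,\nu)$ and 1 under every coupling of $(\mu,\nu')$. Hence the only zero-cost couplings are $y=x$ and $y=x+1$, respectively.

**(a)** Halve all masses. Add a source $x_*$ of mass $1/2$ and targets $y_*,y_{**}$ of mass $1/4$ each. All new costs are 1, except $c(x_*,y_*)=0$.

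Write the relaxed masses of $y_*,y_{**}$ as $\frac14+s$ and $\frac14-s'$. The constraint gives $2s^2+2s'^2\le\rho$. The source $x_*$ pays at least $\frac14-s$, and the target $y_{**}$ costs $\frac14-s'$. The total cost is therefore at least $\frac14-\sqrt\rho/2$.

This value is attained. Equality forces $s=s'=\sqrt\rho/2$, unchanged masses on the chain, and zero cost for the chain's sources. The two optimal plans thus differ on exactly half their mass.

**(b)** Take uniform marginals on $K$ points, with cost 0 on the diagonal and $3\delta$ elsewhere. The Sinkhorn plan is proportional to $e^{-c/\eta}$. Accuracy forces $(K-1)e^{-3\delta/\eta}\le1/2$, so $\eta\le3\delta/\log K\le1/24$.

Now use the chain with $n=\lfloor1/(12\eta)\rfloor$. For either input, comparing the Sinkhorn plan $\pi$ with the zero-cost plan gives

$$
\langle c,\pi\rangle\le\eta H_\pi(y\mid x)\le\eta\big(\log3+\langle c,\pi\rangle\log n\big).
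$$

Hence $\langle c,\pi\rangle\le2\eta$. Since $|y-x|\le n$, the mass $\pi(y=x+1)$ is within $2\eta n\le1/6$ of the mean of $y-x$. The two plans differ by at least $2/3$, while the inputs differ by $1/n\le24\eta$. ∎

### A.2 Provable robustness (Theorem 1)

**Optimality conditions.** The subdifferential of $V_{xl}$ is the convex hull of the vectors $-e_y$ over its maximizers $y$. At a minimizer of (3), we can therefore split each $q_x(l)$, $l\ne\bot$, into masses $Q_x(y)$ on those maximizers so that the loads $r_y=\sum_x\mu_xQ_x(y)$ satisfy

$$
p_y<2\ \Rightarrow\ r_y\le(1+\tau p_y)\nu_y,\qquad p_y>0\ \Rightarrow\ r_y\ge(1+\tau p_y)\nu_y. \tag{4}
$$

**Accuracy.** Put $\pi_0(x,y)=\mu_xQ_x(y)$ and $o=\sum_y(r_y-\nu_y)_+$. By (4),

$$
2(r_y-\nu_y)_+\le p_y(r_y-\nu_y)+\tau\nu_y .
$$

This is immediate for $p_y\in\{0,2\}$, and otherwise follows from $p_y(2-p_y)\le1$. Summing over $y$ gives

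$$
\begin{aligned}
\langle a,\pi_0\rangle-2o&\ge\sum_x\mu_x\sum_lq_x(l)V_{xl}+\sum_y\nu_yp_y-\tau\\
&\ge\sum_x\mu_x\max_lV_{xl}+\sum_y\nu_yp_y-\delta\\
&\ge1-\mathcal W(\mu,\nu)-\delta .
\end{aligned}
$$

The second line uses $H(q_x)\le\log(K+1)$. The third integrates $\max_lV_{xl}+p_y\ge a(x,y)$ against an optimal coupling. For $y\notin N(x)$, that inequality holds because $V_{x\bot}=0$.

Multiply column $y$ of $\pi_0$ by the smaller of $\min(1,\nu_y/r_y)$ and the factor applied to column $\ell(y)$ in Step 2. Each factor alone removes mass at most $o$, so at most $2o$ is removed. The result $\pi_1$ satisfies $\pi_1^\ell\le B\le R$ and has second marginal at most $\nu$.

For each label $l$, the deficits of $\pi_1$ relative to $R(\cdot,l)$ and to $\nu$ on $\ell^{-1}(l)$ have equal mass. Couple them arbitrarily. This yields $\pi\in\Pi(\mu,\nu)$ with $\pi^\ell=R$ and $\langle a,\pi\rangle\ge\langle a,\pi_0\rangle-2o$. The algorithm is thus $\delta$-accurate.

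**Comparing two inputs.** Assume (2), and mark quantities for the second input with primes. Define

$$
u=p'-p,\qquad U_{xl}=V_{xl}(p)-V_{xl}(p'),\qquad \hat\mu_x=\min(\mu_x,\mu'_x).
$$

Let $\hat\nu_y=\nu_y$ if $u_y>0$, and $\hat\nu_y=\nu'_y$ otherwise. Since $Q_x$ and $Q'_x$ are supported on maximizers,

$$
Q_x(y)>0\ \Rightarrow\ U_{x\ell(y)}\le u_y,\qquad Q'_x(y)>0\ \Rightarrow\ U_{x\ell(y)}\ge u_y. \tag{5}
$$

For some real $z_x$ we have $q'_x(l)=q_x(l)e^{-(U_{xl}-z_x)/\eta}$ for all $l$. Given a bounded, odd, nondecreasing function $\phi$, put

$$
D_\phi(x)=\sum_l\big(q_x(l)-q'_x(l)\big)\big(\phi(U_{xl})-\phi(z_x)\big).
$$

Every term of this sum is nonnegative.

We test the optimality conditions against $\phi(u)$. This device comes from elliptic equations with $L^1$ data [4, 5]; see [19] for an $L^1$-contraction principle in OT.

**Lemma 1.** *For every such $\phi$,*

$$
\tau\sum_y\hat\nu_yu_y\phi(u_y)+\sum_x\hat\mu_xD_\phi(x)\le4\gamma\|\phi\|_\infty .
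$$

*Proof.* If $u_y>0$, then $p_y<2$ and $p'_y>0$. By (4) and $1+2\tau\le2$,

$$
r'_y-r_y\ge\tau\nu_yu_y-2|\nu_y-\nu'_y|.
$$

The case $u_y<0$ is symmetric. Therefore

$$
\sum_y(r'_y-r_y)\phi(u_y)\ge\tau\sum_y\hat\nu_yu_y\phi(u_y)-2\|\phi\|_\infty\|\nu-\nu'\|_1 .
$$

By (5) and $\phi(0)=0$, we have $\sum_y(Q_x(y)-Q'_x(y))\phi(u_y)\ge D_\phi(x)$. Therefore

$$
\sum_y(r_y-r'_y)\phi(u_y)\ge\sum_x\hat\mu_xD_\phi(x)-\|\phi\|_\infty\|\mu-\mu'\|_1 .
$$

Add the last two displays and use (2). ∎

Let $S_x=\sum_l\big[q_x(l)(U_{xl})_++q'_x(l)(U_{xl})_-\big]$. Using (5), then (4), then Lemma 1 with $\phi=\operatorname{sign}$, we obtain

$$
\sum_x\hat\mu_xS_x\le\sum_y\big[r_y(u_y)_++r'_y(u_y)_-\big]\le2\sum_y\hat\nu_y|u_y|\le\frac{8\gamma}{\tau}. \tag{6}
$$

**Lemma 2.** *Let $t,t_0>0$ and $\phi(v)=\operatorname{sign}(v)\log(1+\min(|v|,t)/t_0)$. Then*

$$
\|q_x-q'_x\|\le\frac{S_x}{\eta},\qquad \|q_x-q'_x\|\le\frac{S_x}{t}+\sqrt{\frac{(t_0+S_x)D_\phi(x)}{\eta}}.
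$$

*Proof.* Exchanging the two inputs preserves $S_x$ and $D_\phi(x)$ and reverses the sign of $z_x$. So assume $z_x\ge0$, and drop the indices. Then $\|q-q'\|=\sum_{U>z}(q-q')$, and each term is at most $q(U-z)/\eta$. This proves the first bound.

The terms with $U>t$ contribute at most $S_x/t$. For $z<U\le t$, we have $U-z\le(t_0+U)(\phi(U)-\phi(z))$, so

$$
(q-q')^2\le\frac{q\,(t_0+U)}{\eta}\,(q-q')\big(\phi(U)-\phi(z)\big).
$$

Take square roots, sum, and apply Cauchy–Schwarz. ∎

Put $\Lambda_0=(\eta\tau)^{-1/2}$, which lies in $[2\Lambda,3\Lambda]$. Choose $t=\sqrt{\eta/\tau}$ and $t_0=\gamma/\tau$. Summing Lemma 2 against $\hat\mu$, and using (6), Lemma 1 and Cauchy–Schwarz, gives

$$
\sum_x\hat\mu_x\|q_x-q'_x\|\le\min\Big\{8\gamma\Lambda_0^2,\ \ \gamma\Lambda_0\Big(8+6\sqrt{\log\big(1+\tfrac1{\gamma\Lambda_0}\big)}\Big)\Big\}. \tag{7}
$$

Moreover, $\|A-A'\|_1$ is at most $2\gamma$ plus twice the left side of (7).

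**Rounding.** Radial retraction onto a norm ball is 2-Lipschitz in the vector and 1-Lipschitz in the radius. Applying this to each column gives $\|B-B'\|_1\le2\|A-A'\|_1+2\gamma$. Also,

$$
\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1\le2\|B-B'\|_1+2\gamma.
$$

Assume by symmetry that $\|\alpha\|_1\ge\|\alpha'\|_1$. Changing $\alpha$, then $\beta$, then the denominator changes $\alpha\beta^\top/\|\alpha\|_1$ by at most $2\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1$ in $\ell_1$. Hence

$$
\|R-R'\|_1\le10\|A-A'\|_1+14\gamma .
$$

Together with (7) and $\|R-R'\|\le1$, this proves Theorem 1. ∎

### A.3 The breakdown point (Theorem 2(a))

We shift a large box in one of exponentially many directions. The geometry resembles the induced matchings of [14], and the averaging step is Assouad's [2].

For integers $k,n\ge1$, let $\mathcal X=\{-n,\dots,n\}^k$ and $\mathcal Y=\{-n-1,\dots,n+1\}^k$. Let $\mu$ be uniform on $\mathcal X$. For $\theta\in\{\pm1\}^k$, let $\nu_\theta$ be its translate by $\theta$. If $\theta,\theta'$ differ in one coordinate, then $\|\nu_\theta-\nu_{\theta'}\|=2/(2n+1)$. Define

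$$
h(z)=\frac1k\sum_{i=1}^k(2|z_i|-1)_+,\qquad T=1+\frac{10n}{\sqrt k}.
$$

Note that $h=1$ on $\{\pm1\}^k$.

**Lemma 3.** *Suppose that, for every $\theta$, $\pi_\theta\in\Pi(\mu,\nu_\theta)$ satisfies $\mathbb E_{\pi_\theta}\min(h(y-x),3T)\le1.01$. Then some $\theta,\theta'$ differing only in a coordinate $i$ satisfy*

$$
\pi_\theta(y_i-x_i=1)+\pi_{\theta'}(y_i-x_i=-1)\ge1.9 .
$$

*Proof.* Fix $\theta$, and let $g(x)$ be $\langle\theta,x\rangle/k$ clipped to $[-T,T]$. By Chebyshev's inequality, $|\langle\theta,x\rangle|/k\le T-1$ with $\mu$-probability at least $0.99$. On this event $g(x+\theta)-g(x)=1$, and the difference is always nonnegative. Hence $\mathbb E_{\pi_\theta}[g(y)-g(x)]\ge0.99$.

Write $z=y-x$. We claim that

$$
\frac1k\#\{i:z_i\ne\theta_i\}\le2\min(h(z),3T)-3\big(g(y)-g(x)\big)+1 .
$$

If $h(z)\ge3T$ or $\langle\theta,z\rangle<0$, the right side is at least 1. Otherwise $g(y)-g(x)\le\langle\theta,z\rangle/k$. The claim then follows by averaging

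$$
\mathbf 1\{z_i\ne\theta_i\}\le2(2|z_i|-1)_+-3\theta_iz_i+1,
$$

which holds for every integer $z_i$.

Taking expectations gives $\frac1k\sum_i\pi_\theta(z_i\ne\theta_i)\le2.02-2.97+1=0.05$. Now average over all pairs $\theta,\theta'$ that differ in one coordinate. ∎

Take $k=\lfloor\log_3K\rfloor$ and $n=\lfloor\sqrt k/(6000\delta)\rfloor$, with $K\ge3$ and $\delta\le1/6000$. Let $c(x,y)=0$ if $y-x\in\{\pm1\}^k$, and $c(x,y)=1$ otherwise. Let $\ell(y)=y\bmod3$. The cost has degree $2^k\le K$, and there are at most $3^k\le K$ labels.

Since $\mathcal W(\mu,\nu_\theta)=0$, a $\delta$-accurate plan satisfies $\mathbb E\min(h,3T)\le1+3T\delta\le1.01$. The events $y_i-x_i\equiv1$ and $y_i-x_i\equiv-1\pmod3$ are disjoint and are determined by $(x,\ell(y))$. Lemma 3 therefore gives a change of at least $0.9$ between two inputs at distance $2/(2n+1)\le C/\Lambda$. ∎

### A.4 Tightness at every outlier fraction (Theorem 2(b))

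We construct a cost for which any accurate plan must estimate a hidden vector $\theta$. We then build the target distribution from many small random components, and show that replacing one of them must have a large effect.

**The cost.** We use the existence of expanders [18]. There are absolute constants $D_0,h_0>0$ such that, for every $m\ge2$, some graph on $[m]$ has maximum degree at most $D_0$ and at least $h_0\min(|S|,m-|S|)$ edges leaving each set $S$.

Let $\Omega=\{\pm1\}^m\times[m]$. Declare $(s,i)$ adjacent to the following vertices:

- itself;
- $(s^{\oplus i},i)$, where $s^{\oplus i}$ is $s$ with bit $i$ flipped;
- $(s,j)$, for every expander neighbor $j$ of $i$.

This is the replacement product of the cube with the expander. Put $K_0=(D_0+2)^2$. Greedily color $\Omega$ with $K_0$ colors so that distinct vertices within distance two have different colors.

Let $k=\lfloor\log K/\log K_0\rfloor$ and $\mathcal X=\mathcal Y=\Omega^k$. Set $c(x,y)=0$ if $x_b$ and $y_b$ are adjacent in every block $b$, and $c(x,y)=1$ otherwise. Let $\ell(y)$ be the tuple of colors. Both the degree and the number of labels are at most $K$.

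For $w\in[-1,1]^m$, let $P_w$ have density $\prod_i(1+w_is_i)$ with respect to the uniform distribution $P_0$ on $\Omega$.

**Lemma 4.** *Let $\kappa=(2+4D_0/h_0)^{-1}$. If $\|w\|_\infty\le\kappa/m$, then $P_0$ and $P_w$ have a coupling supported on adjacent pairs.*

*Proof.* Scale masses so that each vertex has mass 1 under $P_0$. Put $f_0=1$ and $f_i(s)=\prod_{j\le i}(1+w_js_j)\in[1/2,2]$. The function $g_i=f_i-f_{i-1}$ changes sign when bit $i$ is flipped, and $|g_i|\le2\kappa/m$.

Send a signed flow $mg_i(s)$ into $(s,i)$ along its cube edge. This vertex needs a net gain of $f_m(s)-1$, so its remaining demand is $f_m(s)-1-mg_i(s)$. For fixed $s$, these demands sum to zero and have absolute value at most $4\kappa$.

By expansion and the max-flow min-cut theorem, they can be met inside $\{s\}\times[m]$ with flow at most $4\kappa/h_0$ per edge. Each vertex sends out at most $2\kappa+4\kappa D_0/h_0=1$ in total. Leaving its other mass in place gives the coupling. ∎

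Fix the parameters

$$
L=1+\sqrt{48/\kappa},\qquad \varepsilon=\frac{\kappa}{120L},\qquad m=\Big\lfloor\frac{\varepsilon^2k}{\delta^2}\Big\rfloor,\qquad t=\frac\kappa m,\qquad \alpha=\frac{\kappa}{\varepsilon\sqrt m}.
$$

Choose $\delta_0$ small enough that $m\ge4k$ and $\alpha\le1$. Then $\sqrt m\asymp\Lambda$ and $\delta\le\varepsilon\sqrt{k/m}$.

Let $\mu=P_0^{\otimes k}$. For $\theta\in[-1,1]^{k\times m}$, let $\nu_\theta=\bigotimes_bP_{t\theta_b}$. By Lemma 4, $\mathcal W(\mu,\nu_\theta)=0$.

**Accurate plans estimate $\theta$.** Let $s(x)\in\{\pm1\}^{k\times m}$ collect the bits of $x$. Given $x$ and a label $l$, at most one $y$ has $c(x,y)=0$ and $\ell(y)=l$. Set $\Delta(x,l)=s(y)-s(x)$ if this $y$ exists, and $\Delta(x,l)=0$ otherwise. Define

$$
M(\pi)=\mathbb E_\pi\,\Delta(x,\ell(y)).
$$

Each block of $\Delta$ has $\ell_1$ norm at most 2, so

$$
\|M_b(\pi)-M_b(\pi')\|_1\le4\|\pi^\ell-\pi'^\ell\|\qquad\text{for every block }b. \tag{8}
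$$

**Lemma 5.** *If $\pi\in\Pi(\mu,\nu)$ has cost at most $\mathcal W(\mu,\nu)+\delta$, then for every $\theta$,*

$$
\langle\theta,M(\pi)\rangle\ge t\|\theta\|_2^2-\frac{\kappa k}{12}-5L\sqrt{mk}\,\big(\delta+\|\nu-\nu_\theta\|\big).
$$

*Proof.* Let $Z(x)=\langle\theta,s(x)\rangle$, and let $g$ be $Z$ clipped to $[-L\sqrt{mk},L\sqrt{mk}]$.

On zero-cost pairs, $\langle\theta,\Delta\rangle=Z(y)-Z(x)$ has absolute value at most $2k\le\sqrt{mk}$. It differs from $g(y)-g(x)$ by at most $2k$, and only when $|Z(x)|>(L-1)\sqrt{mk}$. By Chebyshev's inequality, this event has $\mu$-probability at most $(L-1)^{-2}=\kappa/48$.

On all other pairs, $\langle\theta,\Delta\rangle$ and $g(y)-g(x)$ differ by at most $3L\sqrt{mk}$. Thus, for any $\tilde\nu$ and any $\tilde\pi\in\Pi(\mu,\tilde\nu)$,

$$
\big|\langle\theta,M(\tilde\pi)\rangle-(\mathbb E_{\tilde\nu}g-\mathbb E_\mu g)\big|\le\frac{\kappa k}{24}+3L\sqrt{mk}\,\langle c,\tilde\pi\rangle .
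$$

Apply this to $\pi$ and to a zero-cost coupling of $\mu$ and $\nu_\theta$, for which $M=t\theta$. The claim follows from

$$
\langle c,\pi\rangle\le\delta+\|\nu-\nu_\theta\|,\qquad |\mathbb E_\nu g-\mathbb E_{\nu_\theta}g|\le2L\sqrt{mk}\,\|\nu-\nu_\theta\|. \qquad ∎
$$

**A random target distribution.** Fix a real $J\in[1,m]$ and an integer $n\ge e^J/\varepsilon^4$. Put $\beta=\sqrt{J/m}$ and $\xi=\varepsilon/\sqrt J$, so that $\alpha\beta\xi=t$.

Draw $\theta$ uniformly from $[-1,1]^{k\times m}$. Given $\theta$, draw independent signs $v_{bji}$ with means $\xi\theta_{bi}$, for $b\in[k]$, $j\in[n]$ and $i\in[m]$. Set

$$
\nu=\bigotimes_b\nu^b,\qquad \nu^b=(1-\alpha)P_0+\frac\alpha n\sum_{j=1}^nP_{\beta v_{bj}} .
$$

We show that $\nu$ is close to $\nu_\theta$, by a second-moment form of soft covering [27]. Identify distributions with their densities in $L^2(P_0)$, and condition on $\theta$.

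Each $P_{\beta v_{bj}}$ has squared norm $(1+\beta^2)^m\le e^J$. So $\nu^b$ has variance at most $\alpha^2e^J/n\le\alpha^2\varepsilon^4$.

The mean of $\nu^b$ is $(1-\alpha)P_0+\alpha P_w$, where $w=\beta\xi\theta_b$ and $\|w\|_2\le\varepsilon$. This mean differs from $P_{t\theta_b}=P_{\alpha w}$ by

$$
\sum_{|S|\ge2}(\alpha-\alpha^{|S|})\prod_{i\in S}w_is_i ,
$$

whose squared norm is at most $\alpha^2(e^{\varepsilon^2}-1-\varepsilon^2)\le\alpha^2\varepsilon^4$.

The density of $P_{t\theta_b}$ is at least $1/2$. Hence the squared Hellinger distance $\int(\sqrt{\nu^b}-\sqrt{P_{t\theta_b}})^2dP_0$ has expectation at most $4\alpha^2\varepsilon^4$. Squared Hellinger distance is subadditive over products and dominates squared total variation. Therefore

$$
\mathbb E\|\nu-\nu_\theta\|\le2\alpha\varepsilon^2\sqrt k\le\varepsilon\sqrt{k/m}.
$$

Let $F$ be $\delta$-accurate and write $M=M(F(\mu,\nu))$. Since $\mathbb E\,t\|\theta\|_2^2=\kappa k/3$, Lemma 5 gives

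$$
\mathbb E\langle\theta,M\rangle\ge\frac{\kappa k}3-\frac{\kappa k}{12}-10L\varepsilon k=\frac{\kappa k}6 . \tag{9}
$$

**One component has a large effect.** This step follows the fingerprinting lemma of [6] and the classical identity between influence and score functions [17].

The matrix $M$ depends on $\theta$ only through the signs, so $\bar M(\theta)=\mathbb E[M\mid\theta]$ is a polynomial. Integration by parts gives

$$
\mathbb E[\theta_{bi}M_{bi}]=\mathbb E\Big[\frac{1-\theta_{bi}^2}{2}\,\frac{\partial\bar M_{bi}}{\partial\theta_{bi}}\Big].
$$

The score $\sigma_{bji}=\xi v_{bji}/(1+\xi\theta_{bi}v_{bji})$ has conditional mean zero and satisfies $|\sigma_{bji}|\le2\xi$. Let $M^{bj}$ be the value of $M$ when $v_{bj}$ is replaced by the all-ones vector. It is conditionally independent of $v_{bj}$, so

$$
\frac{\partial\bar M_{bi}}{\partial\theta_{bi}}=\sum_{j=1}^n\mathbb E\big[(M_{bi}-M^{bj}_{bi})\,\sigma_{bji}\mid\theta\big].
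$$

The replacement changes $\nu$ by at most $\alpha/n$ in total variation. Summing over $b,i$ and using (8) yields

$$
\mathbb E\langle\theta,M\rangle\le4\xi kn\,\omega_F(\alpha/n).
$$

Comparing with (9), we obtain

$$
\omega_F(\alpha/n)\ge\frac{\kappa}{24\xi n}=\frac1{24}\cdot\frac\alpha n\sqrt{mJ}. \tag{10}
$$

**Choosing the parameters.** Let $\gamma_0=\alpha\varepsilon^4/e\asymp1/\Lambda$. For $\gamma\le\gamma_0$, take

$$
n=\lceil\alpha/\gamma\rceil,\qquad J=\min\{m,\log(e\gamma_0/\gamma)\}.
$$

Then $J\in[1,m]$, $n\ge e^J/\varepsilon^4$ and $\gamma/2\le\alpha/n\le\gamma$. By (10),

$$
\omega_F(\gamma)\ge\frac{\gamma}{48}\min\Big\{m,\ \sqrt{m\log(e\gamma_0/\gamma)}\Big\}\ge c_0\Phi_\Lambda(\gamma).
$$

For $\gamma>\gamma_0$, monotonicity gives $\omega_F(\gamma)\ge\omega_F(\gamma_0)\ge\gamma_0\sqrt m/48$, which is a positive absolute constant. ∎

### A.5 The Euclidean ball (Theorem 3)

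**(a)** Partition the ball into at most $(1+32/\delta)^d$ Borel cells of diameter at most $\delta/16$. Replacing points by cell representatives changes either cost by at most $\delta/4$.

Apply Algorithm 1 with accuracy $\delta/2$ to the cell masses, obtaining $R$. Return

$$
\pi=\sum_{i,j}R(i,j)\,\mu^i\otimes\nu^j,
$$

where $\mu^i,\nu^j$ are the conditional distributions on the cells. This coupling is $\delta$-accurate. For two inputs satisfying (2),

$$
\|\pi-\pi'\|\le\|R-R'\|+\sum_{i,j}\min(R(i,j),R'(i,j))\big(\|\mu^i-\mu'^i\|+\|\nu^j-\nu'^j\|\big).
$$

For each cell $i$ charged by both inputs, $\mu(i)\|\mu^i-\mu'^i\|_1\le2\|(\mu-\mu')|_i\|_1$, and likewise for $\nu$. The sum is therefore at most $2\gamma$, and Theorem 1 completes the proof.

**(b)** We embed the boxes of Section A.3 in the ball. Choose $n\equiv1\pmod3$ with $\sqrt k\le n\le\sqrt k+3$. Then $3T\le123$.

*The embedding.* Let $(e_j)$ be orthonormal. A sum of $r\ge1$ consecutive vectors $(e_j+e_{j+1})/\sqrt2$ has squared norm $2r-1$. Applying this in each coordinate shows that $h(y-x)$ is a squared Hilbert distance on $\mathbb Z^k$.

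The Gaussian kernel is positive definite. So, for any $\lambda\in(0,1]$, there are unit vectors $\varphi(x)$ with $\langle\varphi(x),\varphi(y)\rangle=e^{-\lambda h(y-x)}$. Using orthonormal vectors $f_l$ indexed by $l\in\mathbb Z_3^k$, define

$$
X_x=\frac{(\varphi(x),\,f_{x\bmod3},\,0)}{\sqrt8},\qquad Y_y=\frac{(\varphi(y),\,0,\,f_{y\bmod3})}{\sqrt8}.
$$

These points have norm $1/2$. The cost between $X_x$ and $Y_y$ is $\psi(h(y-x))$, where

$$
\psi(s)=\Big(\frac{2-e^{-\lambda s}}4\Big)^{p/2}
$$

and $p\in\{1,2\}$ is the exponent of the cost.

The function $\psi$ is increasing and concave. With $\sigma=(\psi(123)-\psi(0))/123$, we have

$$
\psi(s)-\psi(0)\ge\sigma\min(s,123).
$$

As $\lambda\to0$, the ratio $(\psi(1)-\psi(0))/\sigma$ tends to 1. Fix $\lambda$ so that it is at most $1.005$. Then fix $0<\delta_1\le0.02$ with $3\delta_1\le0.005\sigma$.

The Johnson–Lindenstrauss lemma [20] maps any $N$ points of Hilbert space into $\mathbb R^d$, multiplying each distance by a factor in $[1-\delta_1,1]$, provided that $d\ge C\delta_1^{-2}\log N$. Apply it to our points and the origin. Here $\log N\le Ck\log(2k)$, so for $d\ge d_0$ we may take $k\asymp d/\log d$. The images lie in a ball of diameter one, and each cost decreases by at most $2\delta_1$.

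*The plans.* For $(\mu,\nu_\theta)$, the shift plan costs at most $\psi(1)$. Thus a $\delta_1$-accurate plan satisfies $\mathbb E\,\psi(h(y-x))\le\psi(1)+3\delta_1$. It follows that $\mathbb E\min(h(y-x),123)\le1.01$, and Lemma 3 supplies $\theta,\theta',i$.

The two plans differ by at least $0.9$ in total variation. Under any coupling of them, with probability at least $0.9$ the two pairs differ in $x\bmod3$ or in $y\bmod3$. Such pairs are at distance at least $(1-\delta_1)/2$. The $W_1$ distance between the plans is therefore at least $0.4$.

*The inputs.* To turn $\nu_\theta$ into $\nu_{\theta'}$, move mass $2/(2n+1)\le k^{-1/2}$ by $2n+1$ lattice steps in coordinate $i$. Since 3 divides $2n+1$, this preserves $y\bmod3$. The squared Euclidean length of the move is at most $(4n+1)/(4k)\le Ck^{-1/2}$. Hence

$$
\|\nu_\theta-\nu_{\theta'}\|\le k^{-1/2},\qquad W_1(\nu_\theta,\nu_{\theta'})\le Ck^{-3/4}.
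$$

Substituting $k\asymp d/\log d$ completes the proof. ∎
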